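\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sclub}{\texttt{SCLUB}}

\title{A Short Regret Proof for Set-Based Online Clustering of Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Li, Chen, Li and Leung (2019) for their algorithm \sclub. The proof needs neither exact recovery of the clusters nor the theory of linear bandits. As in the original, the horizon $T$ is taken large. We show that a polynomial horizon, independent of the smallest user frequency, is enough. The resulting bound is smaller than the original by a factor of order $\sqrt{\ln T}$.
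\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks an item and observes a noisy linear function of its features. A recommender system faces one such problem for each user, and it can learn faster by pooling users with the same preferences. Online clustering of bandits \citep{gentile} is the task of finding these groups while making recommendations. \citet{sclub} allowed users to arrive with unequal frequencies and introduced \sclub, which maintains a partition of the users by splitting and merging sets. Their main theorem bounds the regret by $O(d\sqrt{mT}\ln T)$ for $m$ clusters in dimension $d$, with a lower-order term that does not involve the smallest frequency.

Their proof argues that the algorithm reaches the true partition and keeps it, and then treats each part as a linear bandit. Two things make this route laborious. (a) It rests on a matrix concentration bound for the smallest eigenvalue, a self-normalized confidence ellipsoid, and the regret theorem of \citet{abbasi}. (b) Exact recovery needs accurate estimates for the sets produced by merges. These sets are selected by the noise, so confidence bounds for fixed sets do not apply to them directly.

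We avoid (a) by bounding the regret of each round directly by the estimation error. One scalar martingale inequality then controls everything. We avoid (b) by asking for less than recovery: it suffices that no running cluster mixes true clusters, and that each true cluster is cut into boundedly many pieces on average.

The paper makes three contributions.
\begin{enumerate}
\item We prove the main theorem of \citet{sclub}, for the same algorithm, parameters and leading constant. The only concentration result we quote is Ville's maximal inequality.
\item We remove a factor $\sqrt{\ln T}$ from the bound and give a polynomial threshold for the horizon.
\item We show that the same proof covers every item distribution with a full-rank second moment matrix, with constants that depend on the distribution and the number of items offered.
\end{enumerate}

\subsection{Related work}

The closest work is \citet{sclub}. We keep two of its ideas: users are separated by frequency before they are separated by weight vector, and a waiting time proportional to $1/p_i$ is harmless for a user of frequency $p_i$. Later analyses of related algorithms also identify the partition first and bound the regret afterwards. They treat federated users \citep{liu}, misspecified rewards \citep{wang}, and forced exploration or smoothed contexts \citep{demystify}. We know of no earlier analysis of \sclub{} that avoids identifying the partition.

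Bounding the second moment of the chosen item by a minimum over the offered items is an idea of \citet[Claim~1]{gentile}. Deriving regret from the growth of the Gram matrix is also familiar; see \citet[Theorem~4]{glm} for an optimistic rule, and \citet{kannan} and \citet{bastani} for greedy rules. Our concentration step is the standard dyadic peeling argument. The potential we use for merges is a between-group sum of squares, whose monotonicity under merging is classical \citep{ward}.

\section{Model and Problem Definitions}
\label{sec:model}

We use the model of \citet{sclub}. Each of $n_u$ users has a frequency $p_i$, with $\sum_i p_i=1$, and a weight vector $\theta_i\in\RR^d$ with $\norm{\theta_i}\le1$. Let $\cF_t$ be the history of the first $t$ rounds. In round $t$, a user $i_t\sim p$ and a list $D_t$ of $L$ items are drawn, independently of each other and of $\cF_{t-1}$. The items are i.i.d.\ from a distribution $\rho$ on the unit ball. The learner chooses $x_t\in D_t$ and observes $y_t=\theta_{i_t}^\top x_t+\varepsilon_t$. For some $R>0$ and all real $\nu$,
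\[
\E[e^{\nu\varepsilon_t}\mid\cF_{t-1},i_t,D_t,x_t]\le e^{\nu^2R^2/2}.
\]
The regret is
\[
R(T)=\E\sum_{t=1}^T\Big(\max_{x\in D_t}\theta_{i_t}^\top x-\theta_{i_t}^\top x_t\Big).
\]

Users with equal weight vectors form the \emph{true clusters} $V_1,\dots,V_m$. A nonempty set of users is \emph{pure} if it lies in one true cluster. We write $p_C=\sum_{i\in C}p_i$, $p^j=p_{V_j}$, $\Sigma=\E_{x\sim\rho}[xx^\top]$ and $\norm{u}_A^2=u^\top Au$. There are three assumptions.

\paragraph{Gap between weight vectors.} Distinct weight vectors are at distance at least $\gamma>0$.

\paragraph{Item regularity.} We have $\Sigma\succeq\lambda_xI$ for a known $\lambda_x>0$. For $x\sim\rho$ and each unit vector $u$, the centered variable $(u^\top x)^2-\norm{u}_\Sigma^2$ is sub-Gaussian with parameter $\sigma^2\le\lambda_x^2/(8\ln(4L))$.

\paragraph{Gap between user frequencies.} The frequency is constant on each true cluster, and distinct frequencies differ by at least $\gamma_p>0$.

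\medskip
The sub-Gaussian condition on items is used only through the following consequence. With $\kappa=2$,
\begin{equation}\label{eq:kappa}
\kappa^{-1}\norm{u}_\Sigma^2\le\E\min_{x\in D_t}(u^\top x)^2\le\E\max_{x\in D_t}(u^\top x)^2\le\kappa\norm{u}_\Sigma^2\qquad\text{for all }u\in\RR^d.
\end{equation}
Indeed, for a unit vector $u$, Jensen's inequality bounds the expected maximum of the $2L$ variables $\pm((u^\top x)^2-\norm{u}_\Sigma^2)$, $x\in D_t$, by
\[
\inf_{\nu>0}\Big(\frac{\ln(2L)}{\nu}+\frac{\nu\sigma^2}{2}\Big)=\sigma\sqrt{2\ln(2L)}\le\frac{\lambda_x}{2}\le\frac{\norm{u}_\Sigma^2}{2}.
\]

\section{Algorithm}
\label{sec:algorithm}

We restate \sclub{} in set notation. For a set $C$ of users, let $T_C(t)$ count the rounds $s\le t$ with $i_s\in C$. With sums over those rounds, put
\[
S_C(t)=I+\sum x_sx_s^\top,\qquad
\hat\theta_C(t)=S_C(t)^{-1}\sum y_sx_s,\qquad
\hat p_C(t)=\frac{T_C(t)}{|C|\,t}.
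\]
We write $i$ for $\{i\}$ and omit $t$ when it is clear. Let $F(k)=\sqrt{(1+\ln(1+k))/(1+k)}$.

The algorithm has parameters $\alpha_\theta,\alpha_p,\beta$. It keeps a partition of the users into \emph{running clusters}, starting from a single cluster. Time is divided into phases of lengths $2,4,8,\dots$, so a phase that begins after round $a$ ends with round $2a+2$. When it begins, all users become \emph{unchecked}, and each running cluster $C$ stores the \emph{pivot} $(\tilde\theta,\tilde T)=(\hat\theta_C(a),T_C(a))$. A cluster is \emph{checked} when all its members are. A round $t$ in which user $i$ of running cluster $C$ arrives has four steps.

\begin{enumerate}
\item \textbf{Recommend} the first $x\in D_t$ that maximizes $\hat\theta_C(t-1)^\top x+\beta\norm{x}_{S_C(t-1)^{-1}}$.
\item \textbf{Update} the statistics with the observed reward.
\item \textbf{Split.} Let $(\tilde\theta,\tilde T)$ be the pivot of $C$. Move $i$ to a new singleton cluster if
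\[
\norm{\hat\theta_i-\tilde\theta}>\alpha_\theta\big(F(T_i)+F(\tilde T)\big)
\quad\text{or}\quad
\max_{i'\in C}|\hat p_i-\hat p_{i'}|>2\alpha_pF(t).
\]
Whether or not $i$ is moved, mark $i$ as checked.
\item \textbf{Merge.} As long as two checked clusters $C_1,C_2$ satisfy
\[
\norm{\hat\theta_{C_1}-\hat\theta_{C_2}}<\tfrac{\alpha_\theta}{2}\big(F(T_{C_1})+F(T_{C_2})\big)
\quad\text{and}\quad
|\hat p_{C_1}-\hat p_{C_2}|<\alpha_pF(t),
\]
replace them by their union, which keeps the pivot of the older one.
\end{enumerate}

Empty clusters are discarded. The original pseudocode leaves open the order of merges and the pivot of a new singleton. Our proof allows any order, and the singleton may take either its parent's pivot or its own current pair $(\hat\theta_i,T_i)$.

\section{Results}
\label{sec:results}

Let
\[
M=\max\{3,\ n_u,\ R,\ 1/R,\ 1/\gamma,\ 1/\gamma_p,\ 1/\lambda_x\}.
\]
This number does not involve the smallest frequency. Also $d\le M$, because $d\lambda_x\le\tr\Sigma\le1$. Display~\eqref{eq:main} below is Theorem~1 of \citet{sclub}.

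\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, run \sclub{} with $\alpha_\theta=4R\sqrt{d/\lambda_x}$, $\alpha_p=2$ and $\beta=R\sqrt{d\ln(1+T/d)+2\ln(4mn_u)}$. Then, for large $T$,
\begin{equation}\label{eq:main}
R(T)\le\sum_{j=1}^m4\beta\sqrt{dp^jT\ln(T/d)}
+O\Big(\Big(\frac1{\gamma_p^2}+\frac{n_u}{\gamma^2\lambda_x^3}\Big)\ln T\Big)
=O\big(d\sqrt{mT}\ln T\big),
\end{equation}
where the last expression suppresses the factor $R$. More precisely, there are absolute constants $c_0$ and $K$ such that, for all $T\ge M^K$,
\begin{equation}\label{eq:sharp}
R(T)\le c_0\,\beta\sum_{j=1}^m\sqrt{dp^jT}\le\sum_{j=1}^m4\beta\sqrt{dp^jT\ln(T/d)}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Counts, Gram matrices and noise sums are additive over users. Hence concentration for single users gives bounds for all pure sets at once, however they were selected (Lemma~\ref{lem:conc}). These bounds make the running clusters pure, at logarithmic cost (Lemma~\ref{lem:pure}). The regret on a true cluster is then governed by the number of its pieces and by the noise in them (Lemma~\ref{lem:regret}).

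Finally, the number of pieces bounds itself (Lemma~\ref{lem:merge}). A sum of squares of the noise grows in expectation by $O(1)$ per piece per round, and merging cannot increase it. At the end of a phase, all pieces but one must each hold at least a constant times $t\ln T$ of this sum, or two would have merged.
\end{proof}

Appendix~\ref{app:main} contains the complete proof.

\subsection{Discussions}

First, consider the horizon. The original theorem is also a statement about large $T$. Its proof assumes this explicitly \citep[Appendix~A, proof of the first lemma]{sclub}, and the last equality in \eqref{eq:main} needs it. Some polynomial threshold is unavoidable if the constant in the logarithmic term is absolute.

\begin{proposition}\label{prop:horizon}
For any fixed value of the constant in its $O$-term, the inequality in \eqref{eq:main} fails on some instance with $T=M^2$.
\end{proposition}

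Our exponent $K$ is large. We do not determine the best exponent, or whether the inequality holds at all short horizons with a constant depending on $R$. For every $T\ge M$, and with $\gamma,\gamma_p\le1$, the first three lemmas give
\begin{equation}\label{eq:allT}
R(T)=O\Big(\beta\sqrt{dn_uT}+\Big(\frac1{\gamma_p^2}+\frac{(R+1/R)^2\,n_u}{\gamma^2\lambda_x^3}\Big)\ln T\Big).
\end{equation}
On a fixed instance this is $O(\sqrt{T\ln T})$, which already implies \eqref{eq:main} for all sufficiently large $T$. The last lemma is what removes $n_u$ from the leading term and makes the threshold polynomial.

Second, consider item regularity. \citet{demystify} questioned whether it can be met by natural distributions. Their doubt is justified, and this is why we work from \eqref{eq:kappa}.

\begin{proposition}\label{prop:items}
Item regularity as stated forces $d=1$. In every dimension, \eqref{eq:kappa} holds with some finite $\kappa=\kappa(\rho,L)$ whenever $\Sigma$ is invertible.
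\end{proposition}

Our proof makes no use of $d=1$ and is written for general $\kappa$. Theorem~\ref{thm:main} therefore holds in every dimension when item regularity is weakened to $\Sigma\succeq\lambda_xI$, with $c_0$ and $K$ depending only on $\kappa$. Both propositions are proved in Appendix~\ref{app:discussion}.

\section{Conclusions and Future Work}

The regret bound for \sclub{} follows from purity of the running clusters and a bound on their expected number. It would be interesting to find the shortest horizon at which \eqref{eq:sharp} holds. Our argument waits until incorrect splits are unlikely for all users at once, so a sharp threshold would probably require following those splits individually.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $T\ge M$, and write $\lambda=\lambda_x$, $\alpha=\alpha_\theta$ and $\ell=\ln T$. We may assume $\gamma,\gamma_p\le1$, since lowering a gap to $1$ changes neither $M$ nor \eqref{eq:sharp}. Only rounds up to $T$ are considered. The symbol $\lesssim$ hides factors that depend only on $\kappa$. For $q>0$ put
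\[
c=10^5\kappa^4,\qquad
n=\frac{c\,(R+1/R)^2\,\ell}{\gamma^2\lambda^3},\qquad
t_0(q)=\frac nq+\frac{c\,\ell}{\gamma_p^2}.
\]
Let $z_t=\Sigma^{-1/2}x_t$. Then $\norm{z_t}^2\le1/\lambda$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:cov}
\kappa^{-1}I\preceq\E[z_tz_t^\top\mid\cF_{t-1},i_t]\preceq\kappa I.
\end{equation}
The noise of a set $C$ and its normalized size are
\[
\xi_C(t)=\frac1{R\sqrt d}\sum_{s\le t,\ i_s\in C}\varepsilon_sz_s,
\qquad
e_C(t)=\frac{\norm{\xi_C(t)}}{\sqrt{p_Ct}}.
\]

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $b>0$ with probability at most $1/b$. The first lemma gathers all deviations into one random variable.

\begin{lemma}\label{lem:conc}
There is a random variable $Z\ge0$ such that
\begin{equation}\label{eq:tail}
\PP(Z>v)\le6M^3\log_2(2T)\,e^{-v^2/8}\qquad\text{for }0<v\le8\sqrt\ell,
\end{equation}
and the following holds on the event $\cE=\{Z\le8\sqrt\ell\}$. Every user has $|\hat p_i(t)-p_i|\le Z/\sqrt t$ for $t\ge n$. Every pure set $C$, with weight vector $\theta$ and user frequency $q>0$, satisfies for $t\ge n/q$
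\begin{gather}
\tfrac34p_Ct\le T_C\le\tfrac54p_Ct,\qquad
S_C\succeq\frac{p_Ct}{2\kappa}\Sigma,\qquad
e_C^2\le\kappa|C|Z^2,\label{eq:basic}\\
\norm{\hat\theta_C-\theta}\le\frac{\norm{\hat\theta_C-\theta}_\Sigma}{\sqrt\lambda}
\le\frac{\kappa\alpha\,(1+e_C)}{2\sqrt{p_Ct}}
\le\frac{\kappa^2\alpha\,(1+Z)}{\sqrt{qt}}.\label{eq:error}
\end{gather}
\end{lemma}

\begin{proof}
For each user $i$, let $Y_t$ be any of the at most $3d^2$ sequences
\[
\one\{i_t=i\},\qquad
\one\{i_t=i\}\sqrt{\lambda/\kappa}\;z_{t,k}z_{t,l},\qquad
\one\{i_t=i\}\frac{\varepsilon_tz_{t,k}}{R\sqrt\kappa}
\qquad(1\le k,l\le d).
\]
Let $X_t=\sum_{s\le t}(Y_s-\E[Y_s\mid\cF_{s-1}])$. We claim that $\exp(\nu X_t-\nu^2p_it)$ is a supermartingale for $|\nu|\le\sqrt\lambda$. For the first two kinds, $|\nu Y_t|\le1$ and $\E[Y_t^2\mid\cF_{t-1}]\le p_i$, so the claim follows from $e^w\le1+w+w^2$ on $[-1,1]$. The third kind has conditional mean zero, and $e^w\le1+2w$ on $[0,1]$ gives
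\[
\E[e^{\nu Y_t}\mid\cF_{t-1}]\le\E\big[e^{\nu^2\one\{i_t=i\}z_{t,k}^2/(2\kappa)}\mid\cF_{t-1}\big]\le1+\nu^2p_i.
\]

Let $Z$ be the maximum of $|X_t|/\sqrt{\max\{p_it,n\}}$ over all users, sequences and $t\le T$. Suppose one of these ratios exceeds $v$. Choose $u\in\{n,2n,4n,\dots\}$ with $u\le\max\{p_it,n\}<2u$, and let $\nu=\pm v/(4\sqrt u)$ have the sign of $X_t$. Then $|\nu|\le\sqrt\lambda$ and $\nu X_t-\nu^2p_it\ge v^2/4-v^2/8$. There are two signs and at most $\log_2(2T)$ values of $u$. Ville's inequality and a union bound give \eqref{eq:tail}.

The frequency bound is immediate from the definition of $Z$. Now suppose $\cE$ holds, $p_i=q$ and $qt\ge n$. The three kinds of sequence give, in turn,
\begin{gather*}
|T_i-qt|\le Z\sqrt{qt}\le qt/4,\\
\Sigma^{-1/2}(S_i-I)\Sigma^{-1/2}\succeq\Big(\frac{qt}{\kappa}-dZ\sqrt{\frac{\kappa qt}{\lambda}}\Big)I\succeq\frac{qt}{2\kappa}I,
\qquad
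\norm{\xi_i}\le Z\sqrt{\kappa qt}.
\end{gather*}
The matrix bound uses \eqref{eq:cov}, $d\le1/\lambda$, and the fact that an operator norm is at most $d$ times the largest absolute entry. Summing over $i\in C$ gives \eqref{eq:basic}. Finally,
\begin{equation}\label{eq:identity}
\Sigma^{1/2}(\hat\theta_C-\theta)=\Sigma^{1/2}S_C^{-1}\Sigma^{1/2}\big(R\sqrt d\,\xi_C-\Sigma^{-1/2}\theta\big).
\end{equation}
The matrix on the right has norm at most $2\kappa/(p_Ct)$, and $\norm{\Sigma^{-1/2}\theta}\le\lambda^{-1/2}\le R\sqrt{dp_Ct}$. With $\alpha=4R\sqrt{d/\lambda}$ and $p_C=|C|q$, this gives \eqref{eq:error}.
\end{proof}

\begin{lemma}\label{lem:pure}
On $\cE$, a user of frequency $q>0$ is served in every complete phase that begins after a round $a\ge t_0(q)$. Her running cluster is pure after every round $t\ge7t_0(q)$.
\end{lemma}

\begin{proof}
The first claim follows from $T_i(2a)\ge\frac32qa>\frac54qa\ge T_i(a)$.

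Let $U$ be the set of users of frequency $q$. We have $F(k)\le\sqrt{3\ell/k}$ for $1\le k\le T$, and $\alpha\sqrt{\ell/n}\le4\gamma/\sqrt c$. So for $t\ge t_0(q)$, Lemma~\ref{lem:conc} shows that:
\begin{itemize}
\item $F(t)$ and the errors of all the $\hat p_i$ are at most $\gamma_p/8$;
\item the error of $\hat\theta_C$ is at most $\gamma/8$ for pure $C\subseteq U$, and $\alpha F(T_B)\le\gamma/8$ for every set $B$ meeting $U$.
\end{itemize}
Consider a phase that begins after a round $a\ge t_0(q)$. Two statements hold throughout it, by induction on the operations performed.

\emph{(i) A cluster containing a checked user has a single frequency.} A user who has just been checked is either alone or has passed the frequency test against all other members. In the latter case their frequencies differ from hers by at most $4F(t)+\gamma_p/4<\gamma_p$. The merge test likewise joins two checked clusters only if their frequencies agree. Removing a user does no harm.

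\emph{(ii) A checked cluster meeting $U$ is pure.} By (i), such a cluster lies in $U$. A cluster present at the start of the phase can only shrink until it becomes checked. At that moment all its members have passed the split test against the same pivot. Their weight vectors are thus within $3\gamma/8$ of one point, and so are equal. Every other checked cluster arises as a singleton, by shrinking a checked cluster, or by a merge. In a merge both parts are pure by induction, and the test puts their weight vectors within $3\gamma/8$ of each other.

The first such phase ends by round $4t_0(q)+6\le7t_0(q)$. At that point all of $U$ is checked, so by (i) and (ii) every cluster meeting $U$ is pure. Later splits preserve this, and later merges preserve it by (ii).
\end{proof}

Fix a true cluster $V=V_j$ with $N$ users of frequency $q>0$; users of frequency zero cause no regret. Let $\cP_t$ be the partition of $V$ induced by the running clusters after round $t$, and put
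\[
W_t=\sum_{C\in\cP_t}\Big(1+\frac{e_C(t)^2}{\ell}\Big),
\qquad
w^j_t=\E[W_t\one_{\cE}]\cdot\one\{t\ge7t_0(q)\}.
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:crude}
W_t\le65\kappa N\qquad\text{on }\cE,\text{ for }t\ge7t_0(q).
\end{equation}

\begin{lemma}\label{lem:regret}
$\displaystyle R(T)\lesssim\beta\sum_{j=1}^m\sum_{t=1}^{T-1}\sqrt{\frac{dp^jw^j_t}{t}}+n_un+\frac{\ell}{\gamma_p^2}$.
\end{lemma}

\begin{proof}
Let $r_i(t)\in[0,2]$ be the expected regret of round $t+1$ given $\cF_t$ and $i_{t+1}=i$. Then $R(T)=\E\sum_{t=0}^{T-1}\sum_ip_ir_i(t)$. By \eqref{eq:tail}, $\PP(\cE^c)\le1/T$, so $\cE^c$ contributes at most $2$. The terms with $t<7t_0(p_i)$ contribute at most
\[
16\sum_{i:\,p_i>0}p_it_0(p_i)\le16\big(n_un+c\ell/\gamma_p^2\big).
\]

Let $C$ be the running cluster of $i$ after round $t$. Since the chosen item maximizes the index, its regret is at most
\[
2\max_{x\in D_{t+1}}|(\hat\theta_C-\theta_i)^\top x|+\beta\max_{x\in D_{t+1}}\norm{x}_{S_C^{-1}}.
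\]
Average over $D_{t+1}$, applying \eqref{eq:kappa} to $\hat\theta_C-\theta_i$ and to the columns of $S_C^{-1/2}$. For every history,
\begin{equation}\label{eq:oneround}
r_i(t)\le2\sqrt\kappa\,\norm{\hat\theta_C-\theta_i}_\Sigma+\beta\sqrt{\kappa\tr(\Sigma S_C^{-1})}.
\end{equation}
On $\cE$ and for $t\ge7t_0(p_i)$, the set $C$ is pure. Hence \eqref{eq:basic}, \eqref{eq:error} and $\beta\ge R\sqrt\ell$ give
\[
r_i(t)\lesssim\big(R(1+e_C)+\beta\big)\sqrt{\frac d{p_Ct}}\lesssim\beta\sqrt{\frac{d\,(1+e_C^2/\ell)}{p_Ct}}.
\]
By Cauchy--Schwarz over $C\in\cP_t$, we get $\sum_{i\in V}p_ir_i(t)\lesssim\beta\sqrt{dp^jW_t/t}$. Jensen's inequality finishes the proof.
\end{proof}

Together with \eqref{eq:crude} and $\sum_j\sqrt{|V_j|p^j}\le\sqrt{n_u}$, this proves \eqref{eq:allT}. It remains to replace $N$ in \eqref{eq:crude} by a constant, on average.

\begin{lemma}\label{lem:merge}
Let $T\ge M^K$, with $K$ large in terms of $\kappa$. Then $w^j_t\lesssim1$ for $3N\sqrt T/q\le t\le T$.
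\end{lemma}

\begin{proof}
Put $t_1=\sqrt T/q$, $\eta=1/(12\kappa^2)$ and $\cG=\{Z\le\eta\sqrt\ell\}\subseteq\cE$. By \eqref{eq:tail} and $qt_0(q)\lesssim M^7\ell$, a large $K$ ensures
\[
\PP(\cG^c)\le1/N,\qquad t_1\ge21t_0(q),\qquad\eta\sqrt\ell\ge1,\qquad\ell\ge96\kappa^3(1+\ln N).
\]
For $t\ge t_1$ and nonempty $C\subseteq V$ we have $t\ge p_Ct\ge\sqrt T$. So, on $\cG$,
\begin{equation}\label{eq:F}
F(T_C)\ge\tfrac12\sqrt{\ell/(p_Ct)},\qquad
|\hat p_C-q|\le\eta\sqrt{\ell/t}<F(t).
\end{equation}
In particular, frequencies neither cause a split nor prevent a merge inside $V$.

\emph{Splits stop.} Suppose $\cG$ holds and $i\in V$ is served in a round $t\ge t_1$. The current phase began after a round $a\ge t/3\ge7t_0(q)$, so the clusters meeting $V$ have been pure throughout it. The pivot vector used for $i$ is therefore $\hat\theta_B(s)$ for some $B\subseteq V$ and $s\ge t/3$. By \eqref{eq:error} and \eqref{eq:F},
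\[
\norm{\hat\theta_i(t)-\hat\theta_B(s)}\le\frac{3\kappa^2\alpha(1+Z)}{\sqrt{qt}}\le\frac\alpha2\sqrt{\frac{\ell}{qt}}\le\alpha F(T_i).
\]
Thus $i$ is not split off.

\emph{Few pieces imply little noise.} Let $\pi_t$ be the partition of $V$ into singletons for $t<t_1$. For $t\ge t_1$, let it be the finest common coarsening of the $\cP_s$ with $t_1\le s\le t$. This process is adapted and only coarsens, whether or not $\cG$ holds. On $\cG$ it equals $\cP_t$ for $t\ge t_1$. Define
\[
\Phi_t=\sum_{C\in\pi_t}\frac{\norm{\xi_C(t)}^2}{p_C}=t\sum_{C\in\pi_t}e_C(t)^2,
\qquad
H_t=\sum_{s=0}^{t-1}\E|\pi_s|.
\]
Given $\cF_t$, the next increment of $\xi_C$ has mean zero and second moment at most $\kappa p_C$, by \eqref{eq:cov}. Coarsening cannot increase $\Phi$, because
\[
\frac{\norm{\xi_B+\xi_C}^2}{p_B+p_C}\le\frac{\norm{\xi_B}^2}{p_B}+\frac{\norm{\xi_C}^2}{p_C}.
\]
Hence $\E[\Phi_{t+1}\mid\cF_t]\le\Phi_t+\kappa|\pi_t|$, and so
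\begin{equation}\label{eq:potential}
\E\Phi_t\le\kappa H_t.
\end{equation}

\emph{Little noise implies few pieces.} Let a phase end with round $a\ge t_1$, and let $\theta$ be the weight vector of $V$. On $\cG$, the blocks of $\pi_a$ are checked running clusters, by Lemma~\ref{lem:pure}. At most one of them has $\norm{\hat\theta_C-\theta}<\frac\alpha2F(T_C)$, since two such blocks would have merged. For each other block, \eqref{eq:error} and \eqref{eq:F} give $1+e_C\ge\sqrt\ell/(2\kappa)$, and hence $e_C\ge\sqrt\ell/(4\kappa)$. Off $\cG$ we use $|\pi_a|\le N$. Therefore
\begin{equation}\label{eq:pieces}
\E|\pi_a|\le2+\frac{16\kappa^2\,\E\Phi_a}{a\ell}\le2+\frac{16\kappa^3H_a}{a\ell}.
\end{equation}

Now let $t\ge3Nt_1$. The terms of $H_t$ with $s<t/N$ sum to at most $2t$. For $t/N\le s<t$, some phase ends at a round $a\in[s/3,s]$, and $|\pi_s|\le|\pi_a|$. So \eqref{eq:pieces} yields
\[
H_t\le4t+\frac{48\kappa^3H_t}{\ell}\sum_{t/N\le s<t}\frac1s
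\le4t+\frac{48\kappa^3(1+\ln N)}{\ell}H_t\le4t+\frac{H_t}2.
\]
Thus $H_t\le8t$. Monotonicity gives $\E|\pi_t|\le8$, and \eqref{eq:potential} gives $\E\Phi_t\le8\kappa t$. Using \eqref{eq:crude} on $\cE\setminus\cG$, we conclude that
\[
w^j_t\le\E|\pi_t|+\frac{\E\Phi_t}{t\ell}+65\kappa N\,\PP(\cG^c)\le81\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eq:crude} for $t<3N\sqrt T/q$ and Lemma~\ref{lem:merge} for later $t$. Since $p^j=Nq$,
\[
\sum_{t=1}^{T-1}\sqrt{\frac{p^jw^j_t}{t}}\lesssim N^{3/2}T^{1/4}+\sqrt{p^jT}.
\]
Lemma~\ref{lem:regret} now gives
\[
R(T)\lesssim\beta\sum_{j=1}^m\sqrt{dp^jT}+\beta\sqrt d\,n_u^{3/2}T^{1/4}
+\Big(\frac1{\gamma_p^2}+\frac{(R+1/R)^2n_u}{\gamma^2\lambda^3}\Big)\ell.
\]
We have $\sum_j\sqrt{p^j}\ge1$ and $\beta\ge1/M$, so the first term exceeds the other two when $T\ge M^K$ and $K$ is large. This proves the first inequality in \eqref{eq:sharp}. Enlarging $K$ so that $c_0\le4\sqrt{K-1}$ proves the second, because $\ln(T/d)\ge K-1$. Finally, $\sum_j\sqrt{p^j}\le\sqrt m$ and $\beta=O(R\sqrt{d\ell})$ give \eqref{eq:main}.
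\end{proof}

\paragraph{The case $R=0$.} If this degenerate value is admitted, then $\alpha=\beta=0$ and there is no noise. Take $n=c\ell/(\gamma^2\lambda^3)$ and omit the noise terms. Identity \eqref{eq:identity} replaces \eqref{eq:error} by $\norm{\hat\theta_C-\theta}_\Sigma\le2\kappa/(\sqrt\lambda\,p_Ct)$, and Lemma~\ref{lem:pure} holds as before. By \eqref{eq:oneround}, the later rounds cost $\lesssim n_u\ell/\sqrt\lambda$ in total, so \eqref{eq:main} holds here too.

\section{Proofs for the Discussions}
\label{app:discussion}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Let $R$ be a large even integer, and let the noise be identically zero. Take $d=1$, $L=2$ and $\rho$ uniform on $\{-1,1\}$, so that $\lambda_x=1$ and $\sigma=0$. Take $n_u=R^4$ equally frequent users, half with weight $2/R$ and half with weight $-2/R$. Put $\gamma=4/R$, $\gamma_p=1$ and $T=R^8=M^2$.

By the Chernoff bound,
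\[
\PP\big(T_i(t)>3\sqrt t\,\big)\le\big(e\sqrt t/(3R^4)\big)^{3\sqrt t}.
\]
This is at most $R^{-9}$ for $t\le R^2$, and at most $(e/3)^{3R}$ for $R^2<t\le T$. So with probability $1-o(1)$ we have $T_i(t)\le3\sqrt t$ for all $i$ and $t\le T$. On this event no split occurs. Indeed, frequency estimates differ by at most $3/\sqrt t\le4F(t)$, and weight estimates differ by at most $4/R\le4RF(3R^4)\le\alpha_\theta F(T_i)$.

While there is a single running cluster, the chosen item is independent of the arriving user. Its expected reward is then $0$, whereas the best item has expected reward $1/R$. Hence $R(T)\ge(1-o(1))R^7$. The right side of the inequality in \eqref{eq:main} is $O(R^6\ln R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:items}]
Suppose item regularity holds with $d\ge2$, and let $z=\Sigma^{-1/2}x$ with $x\sim\rho$. For a unit vector $u$, the variable $(u^\top z)^2$ has mean $1$ and variance at most $\sigma^2/\lambda_x^2<1/8$. So $\E(u^\top z)^4<9/8$. But the average of $\E(u^\top z)^4$ over the unit circle of the first two coordinates is
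\[
\tfrac38\,\E(z_1^2+z_2^2)^2\ge\tfrac38\cdot2^2=\tfrac32,
\]
a contradiction.

Now assume only that $\Sigma$ is invertible. The upper bound in \eqref{eq:kappa} holds for any $\kappa\ge L$. For each unit vector $u$, all $L$ items satisfy $u^\top x\ne0$ with positive probability. The continuous function $u\mapsto\E\min_{x\in D_t}(u^\top x)^2/\norm{u}_\Sigma^2$ is therefore positive on the unit sphere, and compactness gives the lower bound.
\end{proof}

\end{document}
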